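# Logarithmic Collapse and Whitening of Features by Classifier Anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier anonymization (FOCA) trains features against weak classifiers, each fitted to a small random batch and frozen during the feature update. It is meant to make every class point-like. We ask whether the algorithm does so, and how fast. We treat unconstrained features and linear ridge classifiers, with any number of classes, any batch size and no penalty on the features. From almost every initialization, the classes almost surely shrink to points, but only at the rate $1/\log t$. The remaining within-class covariance becomes isotropic in the directions orthogonal to the class means, with an explicit constant that does not depend on the initialization or the learning rate. Two comparisons explain this law. With one strong classifier, the classes never shrink to points. If the weak classifiers are unfrozen late in training, the variance decays as $\exp(-\Theta(t^{1/3}))$.

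## 1 Introduction

A feature extractor trained together with one classifier can become tied to that classifier. Sato et al. (2019) proposed FOCA to prevent this. At each iteration, a new classifier is fitted to a few samples per class. The features then take a gradient step against it, with the classifier held fixed. For two classes and one sample per class, Sato et al. derived point-like features from a first-order optimality condition. They did not analyze the iterates of the algorithm.

Point-like features were later found in ordinary training and named neural collapse (Papyan et al., 2020). The standard model for studying them treats the features as free variables (Mixon et al., 2020). A penalty on the features makes the minimizers of this model collapse (Zhu et al., 2021; Tirer & Bruna, 2022). Less is known about squared-loss training without that penalty. Mixon et al. treated gradient flow on an invariant subspace. Han et al. (2022) refitted one classifier to the whole dataset and continually renormalized the within-class covariance to the identity. They found class means that grow like $t^{1/4}$ and approach a regular simplex. Tirer et al. (2023) removed the renormalization. They proved that the within-class variance decreases, but their proof that it vanishes uses the feature penalty.

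The last two analyses concern gradient flows. Freezing a classifier does not change the gradient when it is fitted and evaluated on the same regularized loss (see Galashov et al., 2025). FOCA fits on one batch and evaluates on other data, so freezing changes the method. This leads to two questions:

a) *Does the FOCA iteration shrink each class to a point, and if so, at what speed and with what shape?*

b) *How much of the answer is due to anonymizing the classifier, and how much to freezing it?*

Section 3 answers the first question. Suppose there are $C$ classes, $k$ samples per class in a batch, and ridge coefficient $\lambda$. After $t$ iterations, the within-class covariance is

$$\Sigma_t=\frac{2k\lambda}{(C-1)\log t}\,\bigl(\Pi_t+o(1)\bigr),$$

where $\Pi_t$ projects onto the orthogonal complement of the centered class means. This holds for the stochastic iteration with a constant learning rate, from almost every initialization. It needs neither a feature penalty nor a renormalization. In particular, isotropy, which Han et al. impose, here arises on that complement by itself.

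Section 4 answers the second question, as summarized in Table 1. Anonymization causes the collapse, and freezing makes it logarithmically slow. To our knowledge, all three entries of the last column are new.

**Table 1.** Long-time behavior without a feature penalty.

| Update rule | Distance between class means | $\operatorname{tr}\Sigma_t$ |
|---|---|---|
| One strong classifier (Prop. 4.1) | $\Theta(t^{1/4})$ | $\Theta(1)$ |
| Weak classifiers, frozen (Prop. 3.6) | $\Theta(t^{1/4})$ | $\Theta(1/\log t)$ |
| Weak classifiers, unfrozen late (Prop. 4.2) | $\Theta(t^{1/6})$ | $\exp(-\Theta(t^{1/3}))$ |

## 2 Optimization Method and Its Reduced Form

We first recall the algorithm and then rewrite it in terms of class means and residuals.

### 2.1 FOCA: a Review

There are $C\ge2$ classes of sizes $n_1,\dots,n_C$, and $n$ samples in total. Sample $i$ has class $c(i)$, one-hot target $e_{c(i)}$ and a free feature $f_i\in\mathbb R^d$. A batch $b$ consists of $k\ge1$ independent uniform draws from each class. Its weak classifier is

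$$(W_b,\beta_b)=\arg\min_{W,\beta}\ \frac1k\sum_{i\in b}\|Wf_i+\beta-e_{c(i)}\|^2+\lambda\|W\|_F^2,\qquad\lambda>0. \tag{1}$$

Up to a constant factor, the FOCA objective is

$$J=\frac12\sum_{i=1}^n\mathbb E_b\|W_bf_i+\beta_b-e_{c(i)}\|^2. \tag{2}$$

Iteration $t$ draws a fresh batch $b=b_t$ and sets

$$f_i\leftarrow f_i-\eta W_b^\top(W_bf_i+\beta_b-e_{c(i)})\qquad\text{for all } i. \tag{3}$$

This is Algorithm 1 of Sato et al. for free features, with the feature gradient taken over the whole dataset. The squared loss, linear classifier and unpenalized bias are those of their proposition.

The *strong-classifier rule* is the same iteration with the data term of (1) replaced by $\sum_{i=1}^n n_{c(i)}^{-1}\|Wf_i+\beta-e_{c(i)}\|^2$.

### 2.2 Reduction to Class Means and Residuals

Put $p=C-1$ and $q=n-C$. All targets have the same component along the all-ones vector, and the bias fits this component exactly. We may therefore use targets $y_c\in\mathbb R^p$ with

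$$\textstyle\sum_cy_c=0,\qquad\sum_cy_cy_c^\top=I,\qquad y_c^\top y_{c'}=\delta_{cc'}-1/C.$$

Choose an $n\times q$ matrix whose orthonormal columns sum to zero on every class. Let $a_i\in\mathbb R^q$ be its $i$-th row multiplied by $\sqrt{Cn_{c(i)}}$. The $a_i$ sum to zero on every class, and $\sum_ia_ia_i^\top/n_{c(i)}=CI$. The features have a unique representation

$$f_i=\bar\mu+My_{c(i)}+\Xi a_i,\qquad M\in\mathbb R^{d\times p},\quad\Xi\in\mathbb R^{d\times q}.$$

The class means are $\mu_c=\bar\mu+My_c$. The average of the $C$ class covariances is $\Sigma=\Xi\Xi^\top$. We also write

$$K=M^\top M,\qquad Y=M^\top\Xi,\qquad\Gamma=\Xi^\top\Xi.$$

For a batch $b$, let $\bar a_c$ be the average of the $a_i$ drawn from class $c$, and define

$$D_b=\sum_c\bar a_cy_c^\top,\qquad Q_b=\frac1k\sum_{i\in b}(a_i-\bar a_{c(i)})(a_i-\bar a_{c(i)})^\top.$$

These matrices do not depend on the features. The $\bar a_c$ are independent and centered, so

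$$\mathbb E D_b=0,\qquad\mathbb E D_bD_b^\top=\frac pkI. \tag{4}$$

The strong-classifier rule corresponds to a single batch with $D=0$ and $Q=CI$.

We drop the subscript $b$ when possible. Let $X=M+\Xi D$ and $N=\lambda I+\Xi Q\Xi^\top$. After the bias is eliminated, (1) minimizes $\|WX-I\|_F^2+\operatorname{tr}WNW^\top$. Hence

$$W=X^\top T^{-1},\qquad T=XX^\top+N.$$

Set $R=I-WX$, $V=W\Xi$ and $P=I-WM=R+VD$. The update (3) becomes

$$M^+=M+\eta W^\top P,\qquad\Xi^+=(I-\eta W^\top W)\Xi. \tag{5}$$

For the batch just used, it follows that $X^+=X+\eta W^\top R$.

## 3 Mathematical Property

We prove five lemmas and then the main proposition, under the following conditions.

**(C1)** The feature dimension satisfies $C\le d\le n-C$.

**(C2)** The learning rate is constant, with $0<\eta<4\lambda$.

"Almost surely" means with probability one over the batches, for Lebesgue-almost every initialization. A subscript $t$ refers to the state at time $t$ and the batch $b_t$. Unmarked matrix norms are operator norms. Asymptotic estimates may depend on the run, but they are uniform over the finitely many batches.

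We use the following elementary fact.

**(F)** Suppose $u_t\ge0$ and $u_{t+1}\le(1-c_0t^{-1/2})u_t+v_t$ for large $t$, where $c_0>0$. If $v_t=o(t^{-1/2})$, then $u_t\to0$. If $v_t=O(1/t)$, then $u_t=O(t^{-1/2})$. For sequences started from $u_{t_0}=0$, the last bound is uniform in large $t_0$.

It follows by comparison with the supersolutions $\varepsilon$ and $At^{-1/2}$, for small $\varepsilon$ and large $A$.

**Lemma 3.1.** *For any $X$ and $N\succeq\lambda I$,*

$$WN=RX^\top,\quad R=(I+X^\top N^{-1}X)^{-1},\quad WNW^\top=R(I-R),\quad\|W\|^2\le\frac1{4\lambda}. \tag{6}$$

*For a second pair $(X',N')$, with $\Delta=X-X'$,*

$$W-W'=\bigl(R\Delta^\top-W(N-N')\bigr)T'^{-1}-W\Delta W', \tag{7}$$

$$R-R'=-W\Delta R'-R\Delta^\top W'^\top+W(N-N')W'^\top. \tag{8}$$

*In particular, $W$ and $R$ are globally Lipschitz in $(X,N)$.*

*Proof.* The equation $WT=X^\top$ is the first identity. It gives $I-R=WX=RX^\top N^{-1}X$, which is the second. Multiplying the first by $W^\top$ gives the third. Then $R(I-R)\preceq I/4$ gives the bound.

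For (7), expand $(W-W')T'=(WX'-I)X'^\top+WN'$ using $WX'-I=-R-W\Delta$ and $WN=RX^\top$. For (8), add the identities

$$W\Delta R'=(I-R)R'-WN'W'^\top,\qquad R\Delta^\top W'^\top=WNW'^\top-R(I-R').\qquad\square$$

Substituting $X$ and $N$ into $WN=RX^\top$ gives

$$\lambda W=RM^\top+(RD^\top-VQ)\Xi^\top,\qquad V(\lambda I+Q\Gamma)=R(Y+D^\top\Gamma). \tag{9}$$

**Remark.** The first-order condition of Sato et al. says that the mean of the update (3) is zero. For $\lambda>0$, this holds only when all $n$ features coincide. Indeed, $\mathbb EW^\top W\Xi=0$ forces every $V_b=0$. Then $M^\top\mathbb EW^\top P=\mathbb E(I-R)R=0$ forces every $R_b=I$, that is, $X_b=0$. By (4), $M=0$ and $\Xi=0$. So no class-separated state is stationary, and the point-like property must be sought as a limit.

**Lemma 3.2.** *Let $\omega_t=\max_b\|V_b\|$ at time $t$. Under either rule, $\Gamma_t$ is non-increasing in the semidefinite order. Almost surely, $\sum_t\omega_t^2<\infty$, $W_t\to0$, and $\|R_t\|$ converges to $0$ or to $1$.*

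*Proof.* By (6) and (C2), $\eta WW^\top\prec I$. Thus (5) gives

$$\Gamma^+=\Gamma-\eta V^\top(2I-\eta WW^\top)V\preceq\Gamma-\eta V^\top V. \tag{10}$$

Hence $\Xi_t$ is bounded and $\eta\sum_t\|V_t\|_F^2\le\operatorname{tr}\Gamma_0$. Every batch has a fixed positive probability, so taking expectations shows that $\mathbb E\sum_t\omega_t^2<\infty$. Fix a run with $\sum_t\omega_t^2<\infty$.

For two batches at the same time, $\Delta=\Xi(D-D')$ and $N-N'=\Xi(Q-Q')\Xi^\top$. So (8) gives

$$R_b-R_{b'}=O(\omega_t). \tag{11}$$

Now consider step $t$, and let $W',R'$ belong to the pair $(X+\eta W^\top R,\,N)$. The step changes $N$ by $O(\omega_t)$. By Lipschitz continuity and (11), $R_{t+1}=R'+o(1)$. Equation (8), with the two pairs exchanged, gives

$$R'-R=-\eta W'W^\top R^2-\eta R'RWW^\top.$$

Since $NW^\top=\lambda W^\top+\Xi QV^\top=\lambda W^\top+o(1)$, equation (6) yields

$$\lambda WW^\top=R(I-R)+o(1),\qquad\lambda W'W^\top=R'(I-R+\eta RWW^\top)+o(1).$$

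Substitute these and solve for $R'$. With $h=\eta/\lambda$, the result is

$$R_{t+1}=\varphi(R_t)+o(1),\qquad\varphi(r)=\frac r{1+(1-r)(2hr^2+h^2r^4)}.$$

By Weyl's inequality, the eigenvalues can be labeled so that each satisfies $r_{t+1}=\varphi(r_t)+o(1)$ in $[0,1]$. We have $\varphi(r)<r$ on $(0,1)$. For each $a\in(0,1)$, the interval $[0,a]$ is therefore forward invariant at large times. On $[\varepsilon,a]$, the sequence eventually decreases by a fixed amount per step. Consequently $r_t\to1$ or $r_t\to0$. Finally, $R_t(I-R_t)\to0$ implies $W_t\to0$ by (6). $\square$

The limit $\|R_t\|\to1$ means that some combination of classes is never fitted. This could happen while the other class means go to infinity, so the usual stable-manifold argument at a fixed point (Lee et al., 2016) does not apply directly. We use volume growth instead, in the spirit of Rantzer (2001).

**Lemma 3.3.** *Under either rule, $R_t\to0$ almost surely.*

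*Proof.* Fix any sequence of batches. By Lemma 3.2 and Fubini's theorem, it suffices to show that the initial states with $W_t\to0$ and $\|R_t\|\to1$ form a null set. We may restrict attention to an invariant convex set $\{\|\Xi\|_F\le\rho\}$ with $\rho\in\mathbb N$. The constants below are uniform on this set.

Let $\Phi_b$ be the map (5). The change of variables $(M,\Xi)\mapsto(X,\Xi)$ preserves volume. In the new variables,

$$\Phi_b(X,\Xi)=(X+\eta W^\top R,\ \Xi-\eta W^\top W\Xi).$$

By (7) and (8), its derivative is

$$I+\eta\mathcal L+O(\|W\|),\qquad\mathcal L(dX,d\Xi)=(T^{-1}\,dX\,R^2,\ 0).$$

The operator $\mathcal L$ is self-adjoint and positive semidefinite, with norm $\|T^{-1}\|\|R\|^2\le1/\lambda$. Since $d>p$, some unit vector is orthogonal to the columns of $X$. Hence $\|T^{-1}\|\ge1/\|N\|$, which is bounded below. There is therefore $c_1>0$ such that, for small $\varepsilon$, the Jacobian determinant is at least $1+c_1$ on

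$$\Omega_b=\{\|\Xi\|_F\le\rho,\ \|W_b\|\le\varepsilon,\ \|R_b\|\ge1/2\}.$$

For small $\varepsilon$, the map $\Phi_b$ is also injective on $\Omega_b$. It moves each point of $\Omega_b$ by $O(\varepsilon)$, so two points with the same image are $O(\varepsilon)$ apart. On the segment between them, $W=O(\varepsilon)$. The derivative has positive definite symmetric part there, which forces the two points to be equal.

Let $S$ be a bounded measurable set of states at time $t_0$ whose orbits lie in $\Omega_{b_t}$ for all $t\ge t_0$. Its image at time $t$ has volume at least $(1+c_1)^{t-t_0}\operatorname{vol}S$. Steps have bounded length, so this image lies in a ball of radius $O(t)$. Therefore $\operatorname{vol}S=0$.

Each $\Phi_b$ is real analytic, and its Jacobian determinant is nonzero at the origin. It is thus a local diffeomorphism outside a null set, and preimages of null sets are null. Pulling $S$ back to time $0$ and taking a countable union completes the proof. $\square$

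**Lemma 3.4.** *Under either rule, almost surely, all eigenvalues of $K_t$ are $\Theta(t^{1/2})$ and all eigenvalues of every $R_b$ are $\Theta(t^{-1/2})$. For FOCA, moreover,*

$$\Gamma_t\to0,\qquad s_tK_t\to I,\qquad R_b=\lambda s_t(I+o(1)),\qquad\text{where } s_t=\frac1{2\sqrt{\eta\lambda t}}.$$

*Proof.* By Lemma 3.3 and (11), every $R_b\to0$. By (6), the smallest singular value of $X_b$ tends to infinity. Since $X_b-M$ is bounded, $\|X_bv\|=(1+o(1))\|Mv\|$ uniformly in $v$. Using $\lambda I\preceq N\preceq(\lambda+O(\|\Gamma\|))I$, we obtain

$$(\lambda-o(1))K^{-1}\preceq R_b\preceq\bigl(\lambda+O(\|\Gamma\|)+o(1)\bigr)K^{-1}. \tag{12}$$

From (5), $WM=I-P$ and $P=R+O(\omega_t)$,

$$K_{t+1}=K_t+B_t+O(\omega_t),$$

where

$$B_t=2\eta R(I-R)+\eta^2RWW^\top R=R^{1/2}(2\eta I+o(1))R^{1/2}.$$

Put $L_t=\sum_{m<t}B_m\succeq0$. Square summability and the Cauchy–Schwarz inequality give $\sum_{m<t}\omega_m=o(\sqrt t)$. Hence $K_t=L_t+o(\sqrt t)$.

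Fix $\varepsilon>0$ and $0<a<2\eta\lambda$. For large $t$,

$$L_{t+1}\succeq L_t+a(L_t+\varepsilon\sqrt t\,I)^{-1},$$

and $x\mapsto x+a/(x+\varepsilon\sqrt t)$ is increasing on $x\ge0$. So $u_t=\lambda_{\min}(L_t)+\varepsilon\sqrt t$ satisfies $u_{t+1}\ge u_t+a/u_t$, and thus $u_{t+1}^2\ge u_t^2+2a$. Letting $\varepsilon\to0$ and $a\to2\eta\lambda$ gives $s_tK_t\succeq(1-o(1))I$.

Inserting this into (12) gives

$$B_t\preceq2\eta\bigl(\lambda+O(\|\Gamma_t\|)+o(1)\bigr)s_tI. \tag{13}$$

Summation yields $K_t=O(\sqrt t)$. Together with (12), this proves the first claim.

For FOCA, (9) now shows that $Y+D_b^\top\Gamma=O(\sqrt t\,\omega_t)$ for every $b$. Subtracting the mean over $b$ and using (4),

$$\frac pk\|\Gamma_t\|_F^2=\mathbb E_b\|D_b^\top\Gamma_t\|_F^2=O(t\,\omega_t^2).$$

Thus $\sum_t\|\Gamma_t\|_F^2/t<\infty$. Since $\Gamma_t$ is non-increasing, $\Gamma_t\to0$. Summing (13) again gives $s_tK_t\preceq(1+o(1))I$. The formula for $R_b$ follows from (12). $\square$

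Under either rule, we now have $P\to0$. For any vector $x$, put $x^+=(I-\eta W^\top W)x$. Then (5) gives

$$(M^+)^\top x^+=M^\top x-\eta(I-2P^\top+\eta P^\top WW^\top)Wx=M^\top x-\eta(I+o(1))Wx. \tag{14}$$

In particular, $Y^+=Y-\eta(I+o(1))V$.

The next lemma says that the sampling error $D_t$ eventually dominates the response of a weak classifier to the residuals.

**Lemma 3.5.** *For FOCA, almost surely, $Y_t=H_t\Gamma_t+O(t^{-1/2})$ for some matrices $H_t\to0$, and*

$$W_t=s_t\bigl[(I+o(1))M_t^\top+(D_t^\top+o(1))\Xi_t^\top\bigr], \tag{15}$$

$$V_t=s_t\bigl[(D_t^\top+o(1))\Gamma_t+O(t^{-1/2})\bigr]. \tag{16}$$

*Proof.* By (9) and Lemma 3.4, $V_t=s_t\bigl(Y_t+o(\|Y_t\|)+o(1)\bigr)$. So (14) gives

$$\|Y_{t+1}\|\le(1-\eta s_t/2)\|Y_t\|+o(s_t).$$

By (F), $Y_t\to0$. Hence $V_t=o(s_t)$, and the first identity in (9) becomes (15).

Equations (14) and (15) give an exact recursion

$$Y_{t+1}=Y_t-\eta s_t(A_tY_t+Z_t\Gamma_t),\qquad A_t\to I,\quad Z_t-D_t^\top\to0.$$

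Starting from $H_1=\tilde H_1=0$, define

$$H_{t+1}=H_t-\eta s_t(A_tH_t+Z_t),\qquad\tilde H_{t+1}=\tilde H_t-\eta s_t(\tilde H_t+D_t^\top).$$

The matrix $\tilde H_t$ is a sum of independent, bounded, centered matrices with deterministic weights. By (F), the squared weights sum to $O(t^{-1/2})$. Hoeffding's inequality and the Borel–Cantelli lemma give $\tilde H_t\to0$ almost surely. Applying (F) to $\|H_t-\tilde H_t\|$ then gives $H_t\to0$.

By (10), $\Gamma_{t+1}-\Gamma_t=O(1/t)$. So $E_t=Y_t-H_t\Gamma_t$ satisfies

$$E_{t+1}=(I-\eta s_tA_t)E_t+O(1/t).$$

By (F), $E_t=O(t^{-1/2})$. Multiplying (15) by $\Xi_t$ gives (16). $\square$

**Proposition 3.6.** *Assume (C1) and (C2). Let $\Pi_t$ be the orthogonal projector onto the complement of $\operatorname{span}\{\mu_c-\bar\mu\}$ at time $t$. For almost every initialization, with probability one, the FOCA iteration (3) satisfies*

$$(\mu_c-\bar\mu)^\top(\mu_{c'}-\bar\mu)=2\sqrt{\eta\lambda t}\,\Bigl(\delta_{cc'}-\frac1C+o(1)\Bigr)$$

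*and*

$$\Sigma_t=\frac{2k\lambda}{(C-1)\log t}\,\bigl(\Pi_t+o(1)\bigr).$$

*Proof.* The first statement is $s_tK_t\to I$ from Lemma 3.4. We prove the second in three steps, with $\alpha=2k\lambda/p$.

**Step 1: $d-p$ eigenvalues decay slowly.** Put $\varepsilon=\sqrt{\lambda/40}$ and take $t_0$ large. Start from any $x_{t_0}$ with $M_{t_0}^\top x_{t_0}=0$. Let $x_{t+1}=(I-\eta W_t^\top W_t)x_t$ and $z_t=M_t^\top x_t$.

We claim that $\|z_t\|\le\varepsilon\|x_t\|$ for all $t\ge t_0$. Suppose this holds at time $t$. By (15) and $\Xi_t\to0$,

$$W_tx_t=s_t\bigl[(I+o(1))z_t+o(\|x_t\|)\bigr],$$

uniformly in $x_t$. Hence $\|W_tx_t\|\le2\varepsilon s_t\|x_t\|$, and

$$\|x_{t+1}\|^2\ge\|x_t\|^2-2\eta\|W_tx_t\|^2\ge\Bigl(1-\frac1{20t}\Bigr)\|x_t\|^2. \tag{17}$$

By (14), $\|z_{t+1}\|\le(1-\eta s_t/4)\,\varepsilon\|x_t\|$. This is at most $\varepsilon\|x_{t+1}\|$, because $ts_t\to\infty$. The claim follows by induction.

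Let $G_t$ be the product of the update matrices $I-\eta W^\top W$ from time $t_0$ to time $t$. By (17), $G_t$ has at least $d-p$ singular values that are $\Omega(t^{-1/40})$. By (C1), $\Sigma_0\succ0$ for almost every initialization. By (C2), every update matrix is invertible, so $\Sigma_{t_0}\succ0$. Since $\Sigma_t=G_t\Sigma_{t_0}G_t^\top$, the $d-p$ largest eigenvalues of $\Sigma_t$ are $\Omega(t^{-1/20})$. They are also the $d-p$ largest eigenvalues of $\Gamma_t$.

**Step 2: their exact rate.** Insert (16) into (10), and use $W_t\to0$ and $2\eta s_t^2=1/(2\lambda t)$:

$$\Gamma_{t+1}=\Gamma_t-\frac1{2\lambda t}\Gamma_t\bigl(D_tD_t^\top+o(1)\bigr)\Gamma_t+O(t^{-3/2}).$$

By (4), the matrices

$$\zeta_t=\frac1{2\lambda t}\Gamma_t\Bigl(D_tD_t^\top-\frac pkI\Bigr)\Gamma_t$$

are martingale differences. Since $\Gamma_t\preceq\Gamma_0$, they are bounded by a deterministic multiple of $1/t$. Hence $\sum_tt^{1/4}\zeta_t$ is bounded in $L^2$ and converges almost surely. Summation by parts gives $\sum_{m\ge t}\zeta_m=O(t^{-1/4})$.

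The symmetric matrix $\tilde\Gamma_t=\Gamma_t-\sum_{m\ge t}\zeta_m$ therefore satisfies

$$\tilde\Gamma_{t+1}=\tilde\Gamma_t-\frac1{\alpha t}\tilde\Gamma_t(I+o(1))\tilde\Gamma_t+O(t^{-5/4}).$$

In the semidefinite order, the right side lies between two matrices of the form $\tilde\Gamma_t-(1+o(1))\tilde\Gamma_t^2/(\alpha t)+O(t^{-5/4})I$ with scalar error terms. For large $t$, the corresponding scalar functions are increasing on a fixed interval containing the spectrum of $\tilde\Gamma_t$. By Weyl's monotonicity theorem, each ordered eigenvalue $\gamma_t$ of $\tilde\Gamma_t$ satisfies

$$\gamma_{t+1}=\gamma_t-\frac{1+o(1)}{\alpha t}\gamma_t^2+O(t^{-5/4}).$$

For the $d-p$ largest eigenvalues, Step 1 gives $\gamma_t^2/t=\Omega(t^{-11/10})$, which absorbs the last term. Thus

$$\frac1{\gamma_{t+1}}-\frac1{\gamma_t}=\frac{1+o(1)}{\alpha t}. \tag{18}$$

So $\gamma_t\sim\alpha/\log t$. The same holds for the $d-p$ largest eigenvalues of $\Sigma_t$, because $\tilde\Gamma_t-\Gamma_t=O(t^{-1/4})$.

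**Step 3: their directions.** We have $\|(I-\Pi_t)\Xi_t\|=\|K_t^{-1/2}Y_t\|=o(t^{-1/4})$. Hence $\Sigma_t=\Pi_t\Sigma_t\Pi_t+o(t^{-1/4})$. The range of $\Pi_t$ has dimension $d-p$ for large $t$. By Step 2, all eigenvalues of $\Pi_t\Sigma_t\Pi_t$ on this range are $(\alpha+o(1))/\log t$. $\square$

Proposition 3.6 confirms the point-like property for the algorithm, for all numbers of classes, class sizes and batch sizes. It also shows how slowly the limit is reached. Asymptotically, halving the within-class variance requires squaring the number of iterations.

Equation (18) explains the isotropy. The inverse variance grows by the same amount in every slow direction, so initial differences become negligible. At any finite time, each centered class is still an invertible linear image of its initial cloud, by (5).

## 4 Comparison with Other Update Rules

We now remove anonymization, and then freezing.

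### 4.1 One Strong Classifier

**Motivation.** FOCA refits its classifier at every step. One might suspect that refitting alone shrinks the classes. For the corresponding flow without a bias, Tirer et al. (2023) showed that $\operatorname{tr}\Sigma_t$ decreases. We show that in our setting it does not decrease to zero.

**Proposition 4.1.** *Assume (C1) and (C2). Under the strong-classifier rule, for almost every initialization, the $d-C+1$ largest eigenvalues of $\Sigma_t$ stay bounded away from zero.*

*Proof.* Here (9) reads $V=RY(\lambda I+C\Gamma)^{-1}$. By Lemma 3.4 and the boundedness of $\Gamma$,

$$\operatorname{tr}Y^\top V=\Omega(t^{-1/2})\|Y\|_F^2,\qquad\|V\|_F=O(t^{-1/2})\|Y\|_F.$$

So (14) gives $\|Y_{t+1}\|_F\le(1-c_0t^{-1/2})\|Y_t\|_F$ for some $c_0>0$. By (F), $V_t=O(1/t)$.

Define $x_t$, $z_t$ and $G_t$ as in Step 1 above, with $\|x_{t_0}\|=1$ and $z_{t_0}=0$. Then $\|x_t\|\le1$, and (9) gives $\lambda W_tx_t=R_tz_t+O(1/t)$. By (14) and (F), $z_t=O(t^{-1/2})$, uniformly in $x_{t_0}$ and in large $t_0$. Hence $W_tx_t=O(1/t)$, and

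$$\|x_t\|^2\ge1-2\eta\sum_{m\ge t_0}\|W_mx_m\|^2\ge1-O(1/t_0).$$

For large $t_0$, every $G_t$ thus has $d-p$ singular values of at least $1/2$. The claim follows from $\Sigma_t=G_t\Sigma_{t_0}G_t^\top$ and $\Sigma_{t_0}\succ0$. $\square$

**Interpretation.** The strong classifier soon stops responding to the residuals, and they stop moving. Weak classifiers keep responding through their sampling errors, as (16) shows. This resembles the drift that label noise induces along flat directions of a loss (Blanc et al., 2020).

The scale-free ratio $\operatorname{tr}\Sigma_t/\operatorname{tr}K_t$ tends to zero under both rules, because the means diverge. Anonymization improves this ratio by a factor of order exactly $\log t$.

### 4.2 The Exact Gradient of the Anonymized Loss

**Motivation.** The update (3) ignores the dependence of $(W_b,\beta_b)$ on the features. One can instead differentiate through (1), as Bertinetto et al. (2019) do in meta-learning. Goldblum et al. (2020) observed that such training gives tight clusters. We quantify the difference.

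**Proposition 4.2.** *Assume (C1), (C2) and equal class sizes. There is an open set $\mathcal U$ of features with two properties.*

1. *Almost surely, the FOCA iteration lies in $\mathcal U$ at all sufficiently large times.*
2. *From any point of $\mathcal U$, the exact gradient flow $\dot f_i=-\nabla_{f_i}J$ satisfies $\operatorname{tr}\Sigma_t=\exp(-\Theta(t^{1/3}))$ as $t\to\infty$, and all eigenvalues of $K_t$ are $\Theta(t^{1/3})$.*

*Proof.* Write $\kappa=\lambda_{\min}(K)$ and $\sigma^2=\operatorname{tr}\Gamma=\operatorname{tr}\Sigma$. For a small constant $\delta>0$, let

$$\mathcal U=\{\kappa>1/\delta,\quad K\prec2\kappa I,\quad\|Y\|_F<\sigma<\delta\}.$$

Property 1 follows from Lemma 3.5 and Proposition 3.6.

**The objective.** Let $\nu$ be the common class size and $\bar a=C^{-1}\sum_c\bar a_c$. The error of the weak classifier on sample $i$ is $-Py_{c(i)}+V(a_i-\bar a)$. Thus $J=\nu j$, where

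$$2j=\mathbb E\bigl[\|P\|_F^2+C\|V\|_F^2+C\|V\bar a\|^2\bigr].$$

Put $U=(Y+D^\top\Gamma)(\lambda I+Q\Gamma)^{-1}$. By (9), $V=RU$ and $P=R(I+UD)$. Since $\lambda N^{-1}=I-\Xi(\lambda I+Q\Gamma)^{-1}Q\Xi^\top$, equation (6) gives $\lambda R^{-1}=K+\Lambda$, with

$$\Lambda=\lambda I+YD+D^\top Y^\top+D^\top\Gamma D-UQ(Y+D^\top\Gamma)^\top.$$

Consequently $2j=\mathbb E\operatorname{tr}[(K+\Lambda)^{-2}\Psi]$, with

$$\Psi=\lambda^2\bigl[(I+UD)(I+UD)^\top+CU(I+\bar a\bar a^\top)U^\top\bigr].$$

**Its derivatives.** Put $\hat K=K/\kappa$. Then $\kappa^2j=\frac12\mathbb E\operatorname{tr}[(\hat K+\Lambda/\kappa)^{-2}\Psi]$. This is a smooth function of $(\hat K,1/\kappa,Y,\Gamma)$ near the compact set where $I\preceq\hat K\preceq2I$ and the other variables vanish.

At $Y=0$, $\Gamma=0$, the $Y$-derivative of the expression inside the expectation is linear in $D$. Its mean is therefore zero for every $\kappa$. At $\Gamma=0$, equation (4) and $\mathbb E\bar a\bar a^\top=I/(Ck)$ give

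$$\mathbb E\Psi=\lambda^2I+C(1+1/k)YY^\top.$$

At $Y=0$, we have $\Psi=\lambda^2I+2\lambda D^\top\Gamma D+O(\|\Gamma\|^2)$. Taylor's theorem now gives the partial gradients of $j(K,Y,\Gamma)$ on the closure of $\mathcal U$:

$$\begin{aligned}
\kappa^3j_K&=-\lambda^2\hat K^{-3}+O(\delta),\\
\kappa^2j_\Gamma&=\lambda\,\mathbb E[D\hat K^{-2}D^\top]+O(\delta),\\
\kappa^2j_Y&=C(1+1/k)\hat K^{-2}Y+O(\delta\sigma).
\end{aligned}$$

The implied constants do not depend on the state or on small $\delta$.

**The flow.** We have $\sum_i\|df_i\|^2=\nu(C\|d\bar\mu\|^2+\|dM\|_F^2+C\|d\Xi\|_F^2)$. The flow is therefore

$$\dot M=-(2Mj_K+\Xi j_Y^\top),\qquad\dot\Xi=-\frac1C(Mj_Y+2\Xi j_\Gamma).$$

By (4), $\mathbb E[D\hat K^{-2}D^\top]\succeq\frac p{4k}I$. For small $\delta$, substitution gives

$$\begin{aligned}
\dot K&=4\lambda^2K^{-2}+O(\delta/\kappa^2),\\
\dot Y&=-(1+1/k)K^{-1}Y+O(\delta\sigma/\kappa),\\
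\frac d{dt}\sigma^2&=-\frac2C\bigl(\operatorname{tr}Y^\top j_Y+2\operatorname{tr}\Gamma j_\Gamma\bigr)=-\Theta(\sigma^2/\kappa^2).
\end{aligned}$$

These estimates keep the flow in $\mathcal U$:

- Each eigenvalue $x$ of $K$ satisfies $\dot x=4\lambda^2/x^2+O(\delta/\kappa^2)$ at almost every time. So $\kappa$ increases, and an eigenvalue near $2\kappa$ grows more slowly than $\kappa$.
- The quantity $\sigma$ decreases at relative rate $\Theta(\kappa^{-2})$, so it stays in $(0,\delta)$.
- If $\|Y\|_F=\sigma$, then $\|Y\|_F$ decreases at relative rate at least $1/(4\kappa)$. This is faster than the relative rate of $\sigma$.

Hence $\dot\kappa=\Theta(\kappa^{-2})$ along the whole flow, and $\kappa=\Theta(t^{1/3})$. Integrating $\frac d{dt}\log\sigma^2=-\Theta(t^{-2/3})$ proves Property 2. $\square$

**Interpretation.** The term $2\lambda D^\top\Gamma D$ in $\Psi$ penalizes the within-class variance to first order. It arises because variability in the batch changes the fitted classifier, and a frozen update does not differentiate through this effect. What remains in the frozen update is the quadratic decrease $\Gamma^2/(\alpha t)$, which produces the logarithm.

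## 5 Conclusion

We determined the long-time behavior of FOCA with free features and linear ridge classifiers. The class means spread into a regular simplex. Each class shrinks to a point without any feature penalty, and the within-class covariance follows an explicit, isotropic $1/\log t$ law. One strong classifier does not produce this collapse. Switching to the exact gradient late in training makes it stretched-exponential.

The results are asymptotic, and we report no experiments. They use the squared loss and a feature update over the whole dataset. Cross-entropy, multi-layered classifiers, minibatch feature updates and parametrized feature extractors are not covered.

## References

Bertinetto, L., Henriques, J. F., Torr, P. H. S., and Vedaldi, A. Meta-learning with differentiable closed-form solvers. *ICLR*, 2019.

Blanc, G., Gupta, N., Valiant, G., and Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

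Galashov, A., Da Costa, N., Xu, L., Hennig, P., and Gretton, A. Closed-form last layer optimization. arXiv:2510.04606, 2025.

Goldblum, M., Reich, S., Fowl, L., Ni, R., Cherepanova, V., and Goldstein, T. Unraveling meta-learning: Understanding feature representations for few-shot tasks. *ICML*, 2020.

Han, X. Y., Papyan, V., and Donoho, D. L. Neural collapse under MSE loss: Proximity to and dynamics on the central path. *ICLR*, 2022.

Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent only converges to minimizers. *COLT*, 2016.

Mixon, D. G., Parshall, H., and Pi, J. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40), 2020.

Rantzer, A. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 42(3), 2001.

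Sato, I., Ishikawa, K., Liu, G., and Tanaka, M. Breaking inter-layer co-adaptation by classifier anonymization. *ICML*, 2019.

Tirer, T. and Bruna, J. Extended unconstrained features model for exploring deep neural collapse. *ICML*, 2022.

Tirer, T., Huang, H., and Niles-Weed, J. Perturbation analysis of neural collapse. *ICML*, 2023.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.
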